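# Negative Results for Efficient Active Learning with Convex Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a computationally efficient active learner can classify with fewer labels than passive minimization of a convex surrogate loss. Assuming Learning with Errors is subexponentially hard, we prove that in general it cannot. This holds for linear separators under bounded noise, even when every convex surrogate is minimized by a Bayes classifier. With margin $\gamma$, the label complexity of efficient learning is $1/(\gamma^2\varepsilon^2)$ up to logarithmic factors, for active and passive learners alike.

## 1 Introduction

Under bounded noise, active learning can reach excess error $\varepsilon$ with a number of labels polylogarithmic in $1/\varepsilon$, provided the disagreement coefficient is small (Balcan, Beygelzimer, and Langford, 2006; Hanneke, 2014). The general algorithms that do this minimize the 0-1 loss, which is intractable. Efficient passive learners minimize a convex surrogate instead, and one would like to have both kinds of efficiency at once.

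Hanneke and Yang (2010) showed that active learning often does not reduce the surrogate risk any faster than passive learning. They left open whether efficient active learners can still attain good rates for the *0-1 loss* when the surrogate approximates it well. The positive answers found since require much more than passive learning does. Either the function class must contain the minimizer of the surrogate risk over all functions (Hanneke and Yang, 2019; Zhu and Nowak, 2022), or the surrogate must remain accurate on every subregion of the instance space (Ganju, Aiyer, Sriraman, and Sridharan, 2025).

We answer the question in the negative, for all polynomial-time algorithms, under a standard lattice assumption. There are three results, all for linear separators.

First, for any polynomial rate, we give distributions on which passive minimization of *every* convex surrogate finds the Bayes classifier at that rate. An inefficient active learner needs only polylogarithmically many labels on them, but no efficient one improves on the passive rate by more than logarithmic factors.

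Second, we determine the label complexity of efficient learning with margin $\gamma$ and noise bound $\eta$. Passive convex methods reach error $\eta+\varepsilon$ with $\tilde O(1/(\gamma^2\varepsilon^2))$ labels, and we prove a matching lower bound for efficient active learners. This is new even for passive learning, where the previous computational lower bound was $\tilde\Omega(1/(\gamma^{1/2}\varepsilon^2))$ and held only for restricted classes of algorithms.

Third, we show that the $1/\varepsilon^2$ cost of reaching error $\eta+\varepsilon$ remains when the disagreement coefficient is as small as it is for the uniform distribution on a sphere.

The intuition starts from an observation of Hanneke and Yang: choosing which labels to request does not help in estimating the *magnitude* of the noise. Statistically, the 0-1 loss never requires such an estimate. We show that computationally it can. We hide the negative class in a thin slab, and then change the noise rate far from the slab by about $\varepsilon$. After this change, no efficient algorithm can tell that the labels depend on the points at all. A successful efficient learner must therefore be sensitive to the change, which takes about $1/\varepsilon^2$ labels wherever they are requested.

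These results need some care in interpretation. A complexity assumption is unavoidable, since otherwise 0-1 loss minimization might be easy. The bounds are worst-case over marginal distributions, so they are consistent with the efficient active learners known for uniform and log-concave marginals (Awasthi, Balcan, Haghtalab, and Urner, 2015; Zhang, Shen, and Awasthi, 2020).

Section 2 gives the model, and Section 3 reviews known results. Section 4 contains the construction on which all of the proofs rest. The three results are proved in Sections 5, 6, and 7, and discussed in Section 8.

## 2 Definitions and Notation

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$, and write $\mathrm{er}_{\mathcal D}(h)=\mathbb P(h(X)\ne Y)$. A *linear separator* is a classifier $h_w(x)=\mathrm{sign}(w\cdot x)$, where $\mathrm{sign}(0)=+1$.

Fix any $\eta\in(0,1/2)$. We say $\mathcal D$ has *$\eta$-bounded noise* if some $w^*$ satisfies
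$$\mathbb P(Y\ne h_{w^*}(X)\mid X)\le\eta\quad\text{almost surely.}$$
Then $h_{w^*}$ is a Bayes classifier, and the *excess error* of $h$ is $\mathrm{er}_{\mathcal D}(h)-\mathrm{er}_{\mathcal D}(h_{w^*})$. The noise is *uniform* if equality holds. The distribution has *margin* $\gamma$ if $\|X\|\le1$ and $|w^*\cdot X|\ge\gamma\|w^*\|$ almost surely.

Let $\mathrm{DIS}(r)$ be the set of $x$ such that $h_w(x)\neq h_{w^*}(x)$ for some $w$ with $\mathbb P(h_w(X)\ne h_{w^*}(X))\le r$. The *disagreement coefficient* is
$$\theta(\varepsilon)=\sup_{r>\varepsilon}\ \mathbb P(X\in \mathrm{DIS}(r))/r .$$

An *active learner* sees the points of an i.i.d. sequence from $\mathcal D$ and adaptively requests labels. It is *efficient* if it runs in time polynomial in the dimension and $1/\varepsilon$ (and $1/\gamma$, when a margin is specified), and outputs a classifier that can be evaluated in such time. The output need not be linear. A learner *achieves* a guarantee if it meets it with probability at least $2/3$. As is customary in reductions of this kind, we suppress the rounding of real numbers.

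A *surrogate loss* is a convex $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\ell'(0)<0$. These are exactly the convex classification-calibrated losses (Bartlett, Jordan, and McAuliffe, 2006), and they include the hinge, logistic, exponential, and quadratic losses. We write $R_\ell(w)=\mathbb E[\ell(Y\,w\cdot X)]$.

### 2.1 The Hardness Assumption

Our constructions are indexed by an integer $k$, always taken to be large. Asymptotic notation refers to $k\to\infty$, and its constants may depend on $\eta$, on $\ell$, and on any fixed exponent. When we say that no algorithm performs a task, we mean that none does so for all large $k$.

**Assumption 1.** *Fix any $\kappa>0$, and let $s$ be uniform on $\{-1,+1\}^k$. No algorithm running in time $2^{O(\sqrt k)}$ distinguishes, with constant advantage, between the following two sources of independent pairs $(a,b)$. In both, $a$ is uniform on $[0,1)^k$. In the first, $b=a\cdot s+N(0,k^{-2\kappa})\bmod 1$. In the second, $b$ is uniform on $[0,1)$ and independent of $a$.*

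This follows from the subexponential hardness of Learning with Errors (Regev, 2009). The implication is proved by Diakonikolas, Kane, Manurangsi, and Ren (2022, Section 2), using results of Micciancio (2018) and Gupte, Vafa, and Vaikuntanathan (2022).

## 3 Known Results for Passive and Active Learning

Without computational limits, $O(\theta(\varepsilon)\,d\log^2(1/\varepsilon))$ label requests suffice for excess error $\varepsilon$ under bounded noise (Hanneke, 2014). For strongly convex surrogates, Hanneke and Yang (2019) obtain a similar bound by convex minimization when the class contains the minimizer of the surrogate risk over all functions. They note that an approximation loss below $\varepsilon$ can be tolerated, and pose the general case as an open problem.

With no assumption on the surrogate, passive convex methods reach error $\eta+\varepsilon$ in polynomial time (Diakonikolas, Gouleakis, and Tzamos, 2019). With margin $\gamma$ they need $\tilde O(1/(\gamma^2\varepsilon^2))$ labels (Diakonikolas and Zarifis, 2024; Chandrasekaran, Kontonis, Stavropoulos, and Tian, 2024), whereas $\tilde O(1/(\gamma^2\varepsilon))$ suffice without computational limits. Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (2023) prove a lower bound of $\tilde\Omega(1/(\gamma^{1/2}\varepsilon^2))$ for statistical query algorithms and low-degree tests.

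The closest work in technique is that of Diakonikolas, Kane, Manurangsi, and Ren (2022). They show that error far below $\eta$ cannot be reached in polynomial time with any number of labels. We borrow their use of rejection sampling and their idea of mixing periodic distributions with different periods, which goes back to Diakonikolas and Kane (2022). Our tasks, in contrast, *are* solvable in polynomial time, and the issue is how many labels this takes.

Tradeoffs between time and sample size in passive learning were proved by Decatur, Goldreich, and Ron (1999), Servedio (2000), and Daniely, Linial, and Shalev-Shwartz (2013). The first two let the data slowly reveal a cryptographic secret, and Section 5 uses a version of that device.

### 3.1 Detecting a Change in a Bernoulli Mean

Each of our proofs uses the following standard fact.

**Lemma 1.** *Let $\mathcal D$ and $\mathcal D'$ have the same marginal. Suppose their conditional probabilities of $Y=-1$ agree outside a set $G$, while on $G$ they lie in $[\eta/4,3/4]$ and differ by at most $\Delta$. If an algorithm requests at most $n$ labels in $G$, the laws of its output under $\mathcal D$ and $\mathcal D'$ are within total variation distance $O(\Delta\sqrt n)$.*

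*Proof.* Condition on the unlabeled sequence and the algorithm's random bits. In the chain rule for Kullback–Leibler divergence, each new label in $G$ contributes $O(\Delta^2)$ and every other label contributes zero. Now apply Pinsker's inequality. $\square$

## 4 Hiding a Slab

Fix $s\in\{-1,+1\}^k$ and let $u=s/\sqrt k$. Choose a width $\omega\le k^{-2}$ and a precision $\sigma\le\omega/8$, with $1/\sigma$ at most polynomial in $k$. Define three subsets of $\mathbb R$:
$$I=\{|\phi|\le\omega-2\sigma\},\qquad J=\{\omega+2\sigma\le|\phi|\le2\omega\},\qquad O=\{|\phi|>2\omega\}.$$
Their lengths satisfy $|I|=|J|\in[3\omega/2,2\omega]$. Let $A_-$ and $A_+$ be nonnegative combinations of the indicators of these sets. We require that the coefficients be at most polynomial in $k$ and independent of $s$, and that $A_-+A_+=1$ on $O$.

Let $\lambda$ have the symmetric triangular density $q$ on $[1/k,2/k]$. Independently, let $e$ be $N(0,\sigma^2/k^2)$ conditioned on $|e|\le\sigma$. For $t\in\mathbb R$, let $\phi(t)$ be the representative of $t+e$ modulo $\lambda$ in $[-\lambda/2,\lambda/2)$, and put
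$$P_S(t)=\mathbb P(\phi(t)\in S),\qquad f_y(t)=\mathbb E[A_y(\phi(t))].$$

We define a distribution $Q_u$ of pairs $(x,y)$, with $x=tu+z\in\mathbb R^k$, as follows. The pair $(t,y)$ has density $g(t)f_y(t)/Z$, where $g$ is the standard normal density and $Z$ is the normalizing constant. Independently, $z$ is a standard Gaussian vector in $u^\perp$ conditioned on $\|z\|^2\le4k$.

Call $t$ *near* if $|t|\le1/(4k)$, and *far* otherwise. For near $t$ we have $\phi(t)=t+e$, so the pattern described by $A_\pm$ appears sharply around $t=0$. The next lemma shows that the random period smooths out all of its other copies.

**Lemma 2.** *For far $t$,*
$$P_I(t),\,P_J(t)\le8k\omega,\qquad P_O(t)\ge1/2,\qquad |P_I(t)-P_J(t)|=O(k^2\omega^2).$$
*In particular, $Z\ge1/4$.*

*Proof.* Let $S\subseteq[-2\omega,2\omega]$. The event $\phi(t)\in S$ is the disjoint union, over $j\in\mathbb Z$, of the events $t+e-j\lambda\in S$. Since $t$ is far, $j=0$ is impossible. Hence
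$$P_S(t)=\mathbb E\int_SK(t+e-\phi)\,d\phi,\qquad K(r)=\sum_{j\ne0}\frac{q(r/j)}{|j|}.$$

The density $q$ is at most $2k$ and is $4k^2$-Lipschitz. The nonzero terms of $K(r)$ have $j$ of one sign and $|j|\in[k|r|/2,\,k|r|]$, so their values of $1/|j|$ sum to at most $2$. Thus $K\le4k$. This gives the bounds on $P_I$ and $P_J$, and also $P_O\ge1-16k\omega$.

Moreover, $K$ is Lipschitz with constant $\sum_{j\ne0}4k^2/j^2\le14k^2$. Since $|I|=|J|\le2\omega$, we get $|P_I-P_J|\le2\omega\cdot14k^2\cdot4\omega$. Finally, $Z\ge\int_{\text{far}}gP_O\ge1/4$. $\square$

We now show that samples from $Q_u$ do not allow an efficient algorithm to beat the constant classifier $+1$, either on $Q_u$ or on any nearby distribution.

**Lemma 3.** *Suppose $Q_u(Y=-1)\le\eta+o(1)$. Let $D_u$ have the same marginal as $Q_u$, with conditional label probabilities uniformly within $o(1)$ of those of $Q_u$. Let $\alpha=2^{-O(\sqrt k)}$, and let $s$ be uniformly random. Under Assumption 1, no algorithm running in time $2^{O(\sqrt k)}$ on labeled samples from $Q_u$ outputs, with probability at least $1/4$, a classifier $h$ that can be evaluated in such time and satisfies*
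$$\mathrm{er}_{D_u}(h)\le D_u(Y=-1)-\alpha .$$

*Proof.* We first convert the pairs $(a,b)$ of Assumption 1 into labeled examples. Choose $\kappa$ with $2k^{-\kappa}\le\sigma$. For each pair, draw a fresh $\lambda$ and put $\Lambda=\lambda\sqrt k\le2/\sqrt k$. Draw a standard Gaussian $x\in\mathbb R^k$ conditioned on $x/\Lambda\equiv a\pmod1$, as in Gupte, Vafa, and Vaikuntanathan (2022). This amounts to sampling $k$ one-dimensional discrete Gaussians.

For an unconditioned Gaussian $x$, Poisson summation shows that each coordinate of $x/\Lambda\bmod1$ has density within $2\sum_{j\ge1}\exp(-2\pi^2j^2/\Lambda^2)=2^{-\Omega(k)}$ of $1$. So, up to total variation error $2^{-\Omega(k)}$, our $x$ is standard Gaussian and independent of $\lambda$.

For the first source, $s$ is an integer vector, so $\lambda b$ is congruent modulo $\lambda$ to $u\cdot x+N(0,\lambda^2k^{-2\kappa})$. Add independent Gaussian noise to $\lambda b$ to bring this variance up to $\sigma^2/k^2$, and reduce the result to $\phi\in[-\lambda/2,\lambda/2)$. For each $y$, output $(x,y)$ with probability $A_y(\phi)/\sup(A_-+A_+)$, and otherwise discard the pair. For either source, an inverse polynomial fraction of the pairs is kept.

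For the first source, the output has law $Q_u$ up to error $2^{-\Omega(k)}$, which includes the truncations of $e$ and $z$. For the second source, $x$ and $y$ are independent up to the same error. Over $2^{O(\sqrt k)}$ samples, these errors total $o(1)$.

Suppose an algorithm as in the statement exists, and run it on these examples with its time bound enforced. Let $S=\{x:h(x)=-1\}$. Its guarantee says that
$$D_u(S,Y=-1)-D_u(S,Y=+1)\ge\alpha .$$
Hence $Q_u(S)\ge\alpha$ and $Q_u(Y=-1\mid S)\ge1/2-o(1)$, so
$$Q_u(S,Y=-1)-Q_u(S)\,Q_u(Y=-1)\ge\alpha\,(1/2-\eta-o(1)).$$
When $x$ and $y$ are independent, this covariance is zero for every $S$. Estimating it from $k/\alpha^2$ fresh examples distinguishes the two sources with advantage $1/4-o(1)$, contrary to Assumption 1. $\square$

### 4.1 From Slabs to Linear Separators

From now on, $d=k^2+2$. For a threshold $\tau\in(0,1)$, write $\Sigma=\sum_ix_i$ and define
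$$\Psi(x)=\frac{1}{2k(\|x\|^2+1)}\left(x\otimes x,\ -\frac{\Sigma^2+k\tau^2}{2},\ -\frac{\Sigma^2-k\tau^2}{2}\right)\in\mathbb R^d.$$
Let $v=(s\otimes s,1,-1)\in\{-1,+1\}^d$, and let $\mathbf 1$ be the all-ones vector. The map $\Psi$ does not depend on $s$, and
$$\|\Psi(x)\|\le1,\qquad \mathbf 1\cdot\Psi(x)=0,\qquad v\cdot\Psi(x)=\frac{t^2-\tau^2}{2(\|x\|^2+1)}.\tag{1}$$
Thus $h_v(\Psi(x))=-1$ exactly on the *slab* $|t|<\tau$.

Sections 5 and 6 use one special case of the construction. For $\nu\in\{\eta/2,\eta\}$ and $\beta\in(0,1]$, let $Q_u^{\nu,\beta}$ be given by $\omega=k^{-2}$, $\sigma=\omega/8$, and
$$A_-=\nu\,\mathbb 1_O+\beta(1-\nu)\mathbb 1_I,\qquad A_+=(1-\nu)\mathbb 1_O+\beta\nu\,\mathbb 1_I .$$
With this distribution we take $\tau=3\omega/2$.

**Lemma 4.** *Under $Q_u^{\nu,\beta}$:*

*(a) $|v\cdot\Psi(x)|\ge k^{-6}$ almost surely.*

*(b) The slab has probability at least $\beta/(2k^2)$ and at most $O(k^{-2})$.*

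*(c) Given $x$, the probability that $y\ne h_v(\Psi(x))$ equals $\nu$ for near $t$, and lies in $[\nu,\nu+16\beta/k]$ for far $t$.*

*In particular, $Q_u^{\nu,\beta}(Y=-1)\le\eta+o(1)$.*

*Proof.* For near $t$, $P_I$ vanishes unless $|t|\le\omega$, and $P_O$ vanishes unless $|t|\ge15\omega/8$. So $|t^2-\tau^2|\ge\omega^2$ almost surely. Since $\|x\|^2\le t^2+4k$, (1) gives $|v\cdot\Psi(x)|=\Omega(\omega^2/k)$, which proves (a).

The slab has probability $(\beta/Z)\int_{\text{near}}gP_I$. Here $1/4\le Z\le1$, $\int_{\text{near}}P_I=|I|$, and $g\in[1/3,1/2]$ on the slab. This proves (b).

For near $t$, (c) holds because $P_I$ and $P_O$ have disjoint supports. For far $t$, the noise rate is $\nu+(1-2\nu)\beta P_I/(P_O+\beta P_I)$, and Lemma 2 applies. $\square$

## 5 Surrogates Minimized by the Bayes Classifier

We first consider distributions on which the surrogate minimizer is exactly right, whichever surrogate is chosen.

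**Theorem 1.** *Fix $c>0$. Let $\varepsilon=2^{-\sqrt k}$, so that $d=O(\log^4(1/\varepsilon))$. There is a family of $\eta$-bounded-noise distributions in dimension $d$ with the following properties.*

*(i) Every member has $\theta(\varepsilon)\le d^2$.*

*(ii) For every surrogate loss $\ell$, all large $k$, and every member, $R_\ell$ has a minimizer and each minimizer gives a Bayes classifier. With probability $1-o(1)$, the same holds for the empirical $\ell$-risk on $\lceil d^{10}\varepsilon^{-c}\rceil$ random labeled examples.*

*(iii) Under Assumption 1, no efficient active learner achieves excess error $\varepsilon$ on every member using at most $\varepsilon^{-c}$ labels.*

By (i), a general-purpose inefficient active learner needs only $\mathrm{polylog}(1/\varepsilon)$ labels on this family. By (ii) and (iii), passive surrogate minimization is optimal among efficient algorithms up to logarithmic factors.

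The proof needs the fact that every surrogate minimizer responds to the magnitude of the noise. As in Theorem 2 of Hanneke and Yang (2010), spreading the points over an interval makes this true even for the hinge loss. Define
$$L_p(a)=p\,\ell(a)+(1-p)\,\ell(-a),\qquad \Phi_p(a)=\int_0^1L_p(ra)\,dr .$$

**Lemma 5.** *Fix $p_0\in(1/2,1)$. For $p$ close to $p_0$, $\Phi_p$ has a unique minimizer $W(p)>0$. The difference $W(p)-W(p_0)$ has the sign of $p-p_0$ and magnitude $\Theta(|p-p_0|)$. Moreover, $\Phi_p(W(p)+a)-\Phi_p(W(p))=\Omega(a^2)$, uniformly for such $p$ and small $|a|$.*

*Proof.* We have $\ell\ge0$, and $\ell(-a)\ge|\ell'(0)|a$ for $a>0$. So the convex function $\Phi_{p_0}$ tends to infinity in both directions. Its derivative at $0$ is $(2p_0-1)\ell'(0)/2<0$, so it has a minimizer $a_0>0$. For $a>0$ we have $a\Phi_p(a)=\int_0^aL_p$. Therefore $\Phi_p'$ is locally Lipschitz there, with
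$$\Phi_p'=\frac{L_p-\Phi_p}{a},\qquad \Phi_p''=\frac{L_p'-2\Phi_p'}{a}\quad\text{almost everywhere.}$$

It follows that $L_{p_0}(a_0)$ equals the average of $L_{p_0}$ over $[0,a_0]$. The function is continuous and not constant on this interval, so there are $a_1<a_2<a_0$ with $L_{p_0}(a_1)<L_{p_0}(a_2)$. By convexity, $L_p'$ is bounded below by a positive constant on $(a_2,\infty)$ for all $p$ close to $p_0$. Since $\Phi'_{p_0}(a_0)=0$, we conclude that $\Phi_p''(a)$ lies between two positive constants for $(p,a)$ near $(p_0,a_0)$.

Finally, $\Phi_p'(a_0)$ is affine in $p$. It vanishes at $p_0$, and at $p=0$ it equals $-\int_0^1r\,\ell'(-ra_0)\,dr>0$. So it is a negative constant times $p-p_0$. Together with the bounds on $\Phi_p''$, this gives all of the claims. $\square$

*Proof of Theorem 1.* Put
$$n=\varepsilon^{-c},\qquad \delta=(kn)^{-1/2},\qquad \mu=k^3\varepsilon,\qquad \rho=\delta k^{-10},\qquad p_0=1-\eta/2 .$$
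For each $s$, define $\mathcal D_s$ as a mixture of two parts.

- With probability $\mu$, draw $(x,Y)$ from $Q_u=Q_u^{\eta/2,1}$ and set $X=\rho\Psi(x)$.
- With probability $1-\mu$, draw $i$ uniformly from $\{1,\dots,d\}$ and $U$ uniformly from $(0,1]$. Set $X=U\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector, and let $Y=+1$ with probability $p_0+\delta v_i$.

By (1) and Lemma 4, $\mathcal D_s$ has $\eta$-bounded noise with $w^*=2\cdot\mathbf 1+v$.

*Part (i).* A linear separator is constant on each of the $d$ segments, and each segment has probability at least $1/(2d)$. So $\mathrm{DIS}(r)$ has probability at most $\mu$ when $r<1/(2d)$. Hence $\theta(\varepsilon)\le\max\{2d,\mu/\varepsilon\}\le d^2$.

*Part (ii).* Let $w_i^\circ=W(p_0+\delta v_i)$. Since $v$ takes only two values, Lemma 5 gives $w^\circ=\bar a\mathbf 1+\tilde av$, with $\bar a=W(p_0)+o(1)$ and $0<\tilde a=\Theta(\delta)$.

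Let $\zeta=\delta k^{-7}$, and suppose $\|w-w^\circ\|\le\zeta$. Then every coordinate of $w$ is positive. By (1), $w\cdot\Psi(x)$ is within $\zeta$ of $\tilde a\,v\cdot\Psi(x)$, which has magnitude $\Omega(\delta k^{-6})$ by Lemma 4(a). So $h_w$ is a Bayes classifier. It remains to show that all minimizers lie in this ball.

On the ball, $w\cdot X$ stays in a fixed bounded interval, on which $\ell$ is Lipschitz. We have
$$R_\ell(w)=\frac{1-\mu}{d}\sum_{i=1}^d\Phi_{p_0+\delta v_i}(w_i)+\mu\,\mathbb E_{Q_u}\big[\ell(\rho Y\,w\cdot\Psi(x))\big].$$
So when $\|w-w^\circ\|=\zeta$, Lemma 5 gives
$$R_\ell(w)-R_\ell(w^\circ)\ge\Omega(\zeta^2/d)-O(\rho\zeta)=\Omega(\zeta^2/d).\tag{2}$$
By convexity, minimizers exist and all lie in the ball.

Let $\hat R$ be the empirical risk on $M=\lceil d^{10}n\rceil\ge k^{19}/\delta^2$ examples. Since $\|X\|\le1$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give
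$$\mathbb E\sup_{\|w-w^\circ\|\le\zeta}\big|(\hat R-R_\ell)(w)-(\hat R-R_\ell)(w^\circ)\big|=O(\zeta/\sqrt M)=o(\zeta^2/d).$$
By Markov's inequality, (2) holds for $\hat R$ with probability $1-o(1)$, and the same conclusion follows. The gap in (2) is polynomial in $\varepsilon$, so approximate minimization also suffices.

*Part (iii).* Suppose an efficient learner achieves excess error $\varepsilon$ with $n$ labels. When it succeeds with output $\hat h$, the classifier $h(x)=\hat h(\rho\Psi(x))$ has excess error at most $\varepsilon/\mu=k^{-3}$ under $Q_u$. By Lemma 4, the constant $+1$ has excess error at least $1/(4k^2)$ under $Q_u$. Hence
$$\mathrm{er}_{Q_u}(h)\le Q_u(Y=-1)-k^{-3}.\tag{3}$$

Now replace each probability $p_0+\delta v_i$ by $p_0$. By Lemma 1, the law of the output changes by $O(\delta\sqrt n)=o(1)$, so (3) still holds with probability at least $2/3-o(1)$. The modified distribution can be simulated from samples of $Q_u$ without knowing $s$, and the learner runs in time $2^{O(\sqrt k)}$. This contradicts Lemma 3 with $D_u=Q_u$. $\square$

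If $\ell''$ is continuous and positive, we may instead take $U\equiv1$. Then $\Phi_p$ is replaced by $L_p$, the bounds on its second derivative are immediate, and the rest of the proof is unchanged. In this version $w^\circ$ minimizes the conditional risk everywhere outside a set of probability $\mu$, so the approximation loss of the linear class is $O(\varepsilon\log^6(1/\varepsilon))$. Thus, for efficient algorithms, the tolerance noted by Hanneke and Yang (2019) cannot be enlarged by more than logarithmic factors.

## 6 Linear Separators with a Margin

We now drop all assumptions on the surrogate and consider error $\eta+\varepsilon$, which convex methods always attain. Under uniform noise, this is the same as excess error $\varepsilon$.

**Theorem 2.** *Fix $c>0$ and let $\gamma=\varepsilon^c$. Under Assumption 1, no efficient active learner achieves error $\eta+\varepsilon$, for all small $\varepsilon$ and all distributions with uniform noise $\eta$ and margin $\gamma$, using at most*
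$$n=\frac{1}{\gamma^2\varepsilon^2\log_2^{40}(1/\varepsilon)}$$
*labels. This holds even in dimension at most $1/\gamma^2$.*

The passive convex methods of Section 3 use $\tilde O(1/(\gamma^2\varepsilon^2))$ labels, so the bound is tight in both parameters, for uniform noise and for bounded noise.

*Proof of Theorem 2.* Take $\varepsilon=2^{-\sqrt k}$, so that $n=(\gamma\varepsilon)^{-2}k^{-20}$. Let $Q_u=Q_u^{\eta,\beta}$ with $\beta=k^3\varepsilon$. Let $D_u$ have the same marginal as $Q_u$, and noise rate exactly $\eta$ relative to $h_v\circ\Psi$.

By Lemma 4(c), $D_u$ and $Q_u$ differ only at far points, and there by at most $\Delta=16k^2\varepsilon$. By Lemma 4(b),
$$D_u(Y=-1)\ge\eta+(1-2\eta)k\varepsilon/2\ge\eta+5\varepsilon.\tag{4}$$

Let $m=\lfloor\gamma^{-2}k^{-15}\rfloor$. Draw independent uniform $s_1,\dots,s_m$, with corresponding $u_j$ and $v_j$. To generate an example in $\mathbb R^{md}$, choose a block $j$ uniformly, draw $(x,Y)$ from $D_{u_j}$, and place $\Psi(x)$ in block $j$ with zeros elsewhere. This distribution has uniform noise $\eta$ with $w^*=(v_1,\dots,v_m)$. Its margin is at least $k^{-6}/\sqrt{md}\ge\gamma$, and $md\le\gamma^{-2}$.

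Suppose a learner as in the statement exists. Call a block *good* if it receives at most $4n/m$ label requests and the output has error at most $\eta+4\varepsilon$ on it. The error on every block is at least $\eta$. So when the learner succeeds, Markov's inequality shows that each condition holds for at least three quarters of the blocks. A uniformly random block $j$ is therefore good with probability at least $\frac23\cdot\frac12=\frac13$. By (4), on a good block the output gives a classifier $h$ with
$$\mathrm{er}_{D_{u_j}}(h)\le D_{u_j}(Y=-1)-\varepsilon.\tag{5}$$

Choose $j$ in advance, and stop the learner if it attempts more than $4n/m$ requests in block $j$. Then replace $D_{u_j}$ by $Q_{u_j}$ in that block. Since $\Delta^2\cdot4n/m=O(1/k)$, Lemma 1 shows that (5) still holds with probability at least $1/3-o(1)$.

This last experiment can be run in time $2^{O(\sqrt k)}$ given only samples from $Q_{u_j}$. Indeed, we choose the secrets of the other blocks ourselves, so we can generate and label their examples. This contradicts Lemma 3. $\square$

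## 7 Distributions with a Small Disagreement Coefficient

In Theorem 2 the negative class is very rare, which makes active learning difficult even statistically. Our last result shows that the $1/\varepsilon^2$ barrier remains when the statistical problem is easy.

**Theorem 3.** *Fix $c\ge2$ and let $\varepsilon=d^{-c}$. There is a family of $\eta$-bounded-noise distributions in dimension $d$, each with $\theta(\varepsilon)=O(\sqrt d)$, such that under Assumption 1 no efficient active learner achieves error $\eta+\varepsilon$ on every member using at most $1/(d^3\varepsilon^2)$ labels.*

On this family, an inefficient active learner meets the stronger goal of excess error $\varepsilon$ with $O(d^{3/2}\log^2(1/\varepsilon))$ labels. Since $c$ is arbitrary, no efficient learner has label complexity $\mathrm{poly}(d,\theta(\varepsilon))\cdot\varepsilon^{-1.99}$, even for error $\eta+\varepsilon$.

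*Proof of Theorem 3.* The idea is to put substantial mass just inside and just outside the slab, balanced so that the distant copies of the two parts nearly cancel. Take
$$\delta=k^2\varepsilon,\qquad \omega=\tau=k\varepsilon,\qquad \sigma=\omega\varepsilon,\qquad H=1/(k\omega),$$
and define $Q_u$ by
$$A_-=\eta\,\mathbb 1_O+H(\eta+\delta)\mathbb 1_I,\qquad A_+=(1-\eta)\mathbb 1_O+H(1-\eta-\delta)\mathbb 1_J .$$
By Lemma 2, $f_-+f_+\in[1/2,9]$ at far points. The near points contribute $O(1)$ to $Z$, so $Z=\Theta(1)$.

Let $D_u$ agree with $Q_u$, except that at far points the probability of $Y=-1$ is exactly $\eta$. Our family consists of the images of the distributions $D_u$ under $\Psi$.

*The noise.* Inside the slab, only $P_I$ is nonzero, so $Y=-1$. At near points outside the slab, $P_I=0$, so $Y=-1$ has probability at most $\eta$. Thus the noise is $\eta$-bounded, with $w^*=v$. Next,
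$$(1-\eta)f_--\eta f_+=H\big[\delta P_I+\eta(1-\eta-\delta)(P_I-P_J)\big].\tag{6}$$
At far points, Lemma 2 bounds the magnitude of (6) by $O(\delta+k\omega)=O(\delta)$. So the conditional label probabilities of $D_u$ and $Q_u$ differ by $O(\delta)$. The slab has probability $O(1/k)$, so $Q_u(Y=-1)\le\eta+o(1)$.

*The lower bound.* On the near region, $P_I$ and $P_J$ both integrate to $|I|$. They are supported on $|t|\le3\omega$, where $g(t)=g(0)(1+O(\omega^2))$. Integrating (6) against $g/Z$ over this region gives
$$D_u(Y=-1)-\eta=\frac{H|I|g(0)}{Z}\big(\delta+O(\omega^2)\big)=\Omega(k\varepsilon).$$
So any $h$ with error at most $\eta+\varepsilon$ under $D_u$ satisfies $\mathrm{er}_{D_u}(h)\le D_u(Y=-1)-\varepsilon$.

Suppose an efficient learner finds such an $h$ with $n=1/(d^3\varepsilon^2)$ labels. Since $\delta\sqrt n=O(1/k)$, Lemma 1 shows that it still finds one, with probability at least $2/3-o(1)$, when its examples come from $Q_u$. This contradicts Lemma 3.

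*The disagreement coefficient.* Let $\xi=t/\omega$, so that the Bayes label is $\mathrm{sign}(\xi^2-1)$. Since $f_-+f_+\le H$, the density of $\xi$ is $O(1/k)$ everywhere. On $[-3/2,3/2]$ we have $f_-+f_+\ge\eta H$, except within distance $3\varepsilon$ of $\pm1$. So on this interval the density is $\Omega(1/k)$ outside a set of length $12\varepsilon$.

Any classifier $h_w\circ\Psi$ is the sign of a polynomial of degree at most two in $(\xi,z)$. Write it as
$$p(\xi,z)=a(\xi^2-1)+\frac{1+\xi}{2}\,p_+(z)+\frac{1-\xi}{2}\,p_-(z),$$
where $a\in\mathbb R$ and $p_\pm(z)=p(\pm1,z)$. Let $\Gamma$ be the larger of the Gaussian $L_2$ norms of $p_+$ and $p_-$. Suppose this classifier disagrees with the Bayes classifier with probability at most $r$, where $r>\varepsilon$.

Fix $z$, and let $b(z)=\max\{|p_+(z)|,|p_-(z)|\}$. We bound from below the length of the set of $\xi\in[-3/2,3/2]$ at which the two classifiers disagree.

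- If $a\le0$, then $\{\xi:p\ge0\}$ is an interval, possibly empty. It either misses one of $[-3/2,-1)$ and $(1,3/2]$, or contains $[-1,1]$. So the length is at least $1/2$.
- If $a>0$, then $|\partial p/\partial\xi|\le3a+b(z)$ on $[-3/2,3/2]$. So, in this interval, $p$ has constant sign within distance $b(z)/(3a+b(z))$ of one of the points $\pm1$, where the Bayes label changes. The length is therefore at least $\frac14\min\{1,b(z)/a\}$.

A polynomial $F$ of degree at most two in Gaussian variables satisfies $\mathbb EF^4\le81(\mathbb EF^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, $b(z)\ge\Gamma/2$ with Gaussian probability at least $1/144$. After conditioning on $\|z\|^2\le4k$, this probability is at least $1/200$.

Let $\chi=\min\{1,\Gamma/a\}$ if $a>0$, and $\chi=1$ otherwise. Since $\xi$ and $z$ are independent,
$$r\ge\Omega(1/k)\cdot(\chi/8-12\varepsilon).$$
Hence $\chi\le Ckr$ for a constant $C$. If $Ckr\ge1$, then trivially $\mathrm{DIS}(r)$ has probability at most $Ckr$. Otherwise, $a>0$ and $\Gamma/a\le Ckr$.

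In the latter case, expand $p_\pm$ in the orthonormal Hermite basis. The Cauchy–Schwarz inequality gives
$$|p_\pm(z)|\le\Gamma\,\big(1+\|z\|^4/2+k/2\big)^{1/2}\le4k\Gamma .$$
So $|p-a(\xi^2-1)|\le4k\Gamma(1+|\xi|)$, and a disagreement requires
$$\big||\xi|-1\big|\le4k\Gamma/a\le4Ck^2r .$$
The set of $\xi$ within $4Ck^2r$ of $\pm1$ does not depend on $w$, and it has probability $O(kr)$. Therefore $\theta(\varepsilon)=O(k)=O(\sqrt d)$. $\square$

## 8 Discussion

Hanneke and Yang (2010) found that optimizing a convex risk forces a learner to measure the noise at distant points. They suggested that an algorithm aimed only at the 0-1 loss might avoid this. Our results show that, in general, no efficient algorithm can. In each construction, a slight change to the noise rate at distant points makes the problem intractable, so an efficient learner must request enough labels to be sensitive to that change.

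In particular, a surrogate minimized by the Bayes classifier, bounded noise, and a small disagreement coefficient are not together sufficient for efficient label savings. Some further condition is necessary, such as the restrictions on the model or the marginal made in the known positive results.

The subexponential form of Assumption 1 serves only to make Theorems 1 and 2 tight up to logarithms. If the assumption holds just for polynomial time, the same proofs apply with $\varepsilon$ a large negative power of $k$. The logarithmic factors then become arbitrarily small powers of $1/\varepsilon$, and Theorem 3 is unchanged.

Two questions remain. Our marginals depend on the secret and are available to the learner only through samples, so we do not know whether the bounds hold for a fixed, known marginal. We have also not proved a matching upper bound for Theorem 3.

## References

Awasthi, P., Balcan, M.-F., Haghtalab, N., and Urner, R. (2015). Efficient learning of linear separators under bounded noise. In *Conference on Learning Theory*.

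Balcan, M.-F., Beygelzimer, A., and Langford, J. (2006). Agnostic active learning. In *International Conference on Machine Learning*.

Bartlett, P., Jordan, M. I., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, **101**, 138–156.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. In *Advances in Neural Information Processing Systems*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in Neural Information Processing Systems*.

Decatur, S., Goldreich, O., and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*, **29**.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *Conference on Learning Theory*.

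Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*.

Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *Conference on Learning Theory*.

Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*. arXiv:2207.14266.

Diakonikolas, I. and Zarifis, N. (2024). A near-optimal algorithm for learning margin halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*. arXiv:2501.09691.

Ganju, A., Aiyer, S., Sriraman, V., and Sridharan, K. (2025). Active learning via regression beyond realizability. arXiv:2506.00316.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*.

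Hanneke, S. (2014). Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, **7**.

Hanneke, S. and Yang, L. (2010). Negative results for active learning with convex losses. In *International Conference on Artificial Intelligence and Statistics*.

Hanneke, S. and Yang, L. (2019). Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, **13**. arXiv:1207.3772.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Micciancio, D. (2018). On the hardness of learning with errors with binary secrets. *Theory of Computing*, **14**.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, **56**.

Servedio, R. (2000). Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, **60**.

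Zhang, C., Shen, J., and Awasthi, P. (2020). Efficient active learning of sparse halfspaces with arbitrary bounded noise. In *Advances in Neural Information Processing Systems*.

Zhu, Y. and Nowak, R. (2022). Efficient active learning with abstention. In *Advances in Neural Information Processing Systems*.
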